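# OPTIMAL PRECISION BUDGETS FOR RANDOMIZED ITERATIVE REFINEMENT WITH INEXACT MATRIX–VECTOR PRODUCTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, which mixtures of precisions suffice to solve a linear system with condition number $\kappa$. In our model, matrix–vector products carry worst-case normwise errors, all other operations are exact, algorithms may be randomized, and the dimension is unrestricted. Suppose that one round provides an accurate residual and products with unit roundoffs $u_1\le u_2\le\cdots$. Put
$$\Phi=\Big(\sum_{k\ge1}u_k^2\,k^{-2\gamma-1}\Big)^{1/2},$$
with $\gamma=1$ for general matrices and $\gamma=2$ for symmetric positive definite matrices, where errors are measured in the energy norm. If $\kappa\Phi\ge3$ and $\varepsilon\le1/200$, the optimal number of rounds for relative error $\varepsilon$ is $\Theta((\kappa\Phi)^{1/\gamma}\ln(1/\varepsilon))$. The upper bound comes from a refinement method with one regularization parameter for each precision level. The lower bound holds for all adaptive randomized algorithms, even if they are given a low-precision copy of the matrix. It follows that no algorithm is optimal at every precision at once. The unavoidable loss is of exact order $(\ln\kappa)^{1/2}$ for general systems and $(\ln\kappa)^{1/4}$ for positive definite systems.

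## 1. Introduction

### 1.1. Background

Iterative refinement solves $Ax=b$ by combining a few accurate residuals with corrections computed in a low precision $u_r$. Its classical analysis requires $\kappa u_r$ to be small [24]. Three-precision refinement with GMRES relaxes this requirement at the price of more accurate work [7].

Ge and Zhang [10] take another route. Their GADI-IR method solves only shifted subsystems in low precision, and uses the shift $\alpha$ as a regularization parameter. This has a cost: in one of their tests, raising $\alpha$ from $0.5$ to $100$ improves the final residual but raises the number of steps from 75 to 8862. Ge, Vieublé and Zhang [9] sharpen the analysis and report speedups on GPUs. Other methods vary the precision within a Krylov iteration [11, 21] or nest solvers of decreasing precision [22]. Each of these works studies a particular method.

With exact products, the best possible cost is known. General systems need $\Theta(\kappa\ln(1/\varepsilon))$ products, and symmetric positive definite (SPD) systems need $\Theta(\sqrt\kappa\ln(1/\varepsilon))$. The deterministic theory goes back to [15]. The lower bounds for randomized algorithms are due to Dereziński, Epperly and Meyer [8]; see also [20]. Optimization with a fixed relative gradient error is studied in [23], and with tunable absolute errors in [17].

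### 1.2. Challenges

The question behind mixed-precision solvers is how many operations must be performed in each precision, whatever method is used.

One condition is easy to guess. A product in precision $u$ cannot see a part of $A$ of norm $u\|A\|$, and that part may have condition number $\kappa u$. Hence about $\kappa u$ products per digit, or $\sqrt{\kappa u}$ in the SPD case, should be finer than $u$. It is natural to expect that these conditions, taken over all $u$, are also sufficient.

We show that they are not. A proof needs a single matrix on which the waiting times for different precisions accumulate, in whatever order the algorithm uses them. A matching algorithm must avoid losing even a constant factor per precision level, since there can be $\log_2\kappa$ levels.

### 1.3. Contribution

Our results hold in the model of section 1.4, in which only products with the matrix are inexact.

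- We give a randomized refinement method for an arbitrary list of precisions. Its cost depends on the list only through the number $\Phi$.
- We prove a matching lower bound for all randomized algorithms in sufficiently large dimension. It allows arbitrary factorizations and shifted solves with a low-precision copy of $A$.
- We deduce the criterion that replaces the guess above. Up to a common constant factor, $N_j$ products per digit finer than $2^{-j}$ suffice if and only if
$$\sum_j\Big(\frac{\kappa\,2^{-j}}{N_j^{\gamma}}\Big)^2=O(1).\tag{1.1}$$
The separate conditions say only that each term is $O(1)$.

The algorithm combines known ingredients. These are randomized telescoping [19], randomly refreshed reference points [12, 13], attraction towards a reference point [1, 2], and the recurrences of Popov [18] and Nesterov [16]. The lower bound uses the method of random paths [14] and the random rotation argument of [6, 25].

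Factors $m^{1/2}$ and $m^{1/4}$ are familiar for finite sums of $m$ comparable terms [1, 3]. Losses that add across scales or oracles also occur in quantum query complexity [4, 5]. To our knowledge, criterion (1.1) and the construction of section 3 are new. All proofs are given in full.

### 1.4. Preliminaries

Throughout, $\|\cdot\|$ is the 2-norm, and $c,C$ denote positive absolute constants. The matrix $A\in\mathbb R^{n\times n}$ satisfies $\|A\|\le1$ and $\|A^{-1}\|\le\kappa$, with $\kappa$ known. We treat two classes together.

| $\gamma$ | matrices | error norm |
|---|---|---|
| 1 | nonsingular | $\Vert y\Vert_*=\Vert y\Vert$ |
| 2 | SPD | $\Vert y\Vert_*=(y^TAy)^{1/2}$ |

A *product in precision $u$* takes a vector $v$ and returns $Av+\xi$ or $A^Tv+\xi$, as requested, where
$$\|\xi\|\le u\|v\|.$$
The error may depend on everything that has happened so far, but not on future coin tosses. All other operations are exact. An algorithm *solves* the problem if, for every $n$, $A$, $b$ and every admissible choice of errors, it returns $\hat x$ with $\|\hat x-x\|_*\le\varepsilon\|x\|_*$ with probability at least $2/3$.

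A *precision list* is a sequence
$$0<u_0\le u_1\le u_2\le\cdots\le1$$
that is eventually constant, with final value $u_\infty$. Here $u_0$ plays the role of the residual precision. The algorithm is also given a matrix $\tilde A$ with $\|\tilde A-A\|\le u_\infty$, which it may use freely. It must succeed for every such $\tilde A$. The case $u_\infty=1$, $\tilde A=0$ gives no information.

For real $R\ge1$, an algorithm uses *at most $R$ rounds* if, in every run and for every $k\ge0$, at most $Rk$ of its products have precision strictly finer than $u_k$. For integer $R$, this means that $R$ copies of the list can pay for all its products. The products may be made in any order. Let $R^*$ be the infimum of the admissible $R$ over all algorithms that solve the problem, and put
$$\Phi=\Big(\sum_{k\ge1}\frac{u_k^2}{k^{2\gamma+1}}\Big)^{1/2},\qquad \Lambda=\ln\frac1\varepsilon .$$

**Theorem 1.1.** *Let $\gamma\in\{1,2\}$, $\kappa\ge1$ and $0<\varepsilon\le1/200$.*

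*(a) If $u_0\le c\,\varepsilon/\kappa$, then $R^*\le C(1+\kappa\Phi)^{1/\gamma}\Lambda$. The algorithm uses $\tilde A$ only in products and makes $O(\kappa^{1/\gamma}\Lambda)$ products in all.*

*(b) If $\kappa u_\infty\ge2$, then $R^*\ge c\,(\kappa\Phi)^{1/\gamma}\Lambda$.*

Since $\Phi\le1.1\,u_\infty$, the bounds match whenever $u_0\le c\,\varepsilon/\kappa$ and $\kappa\Phi\ge3$.

Grouping the indices dyadically and using monotonicity gives
$$\frac{\Phi^2}{16}\le\sum_{j\ge0}4^{-\gamma j}u_{2^j}^2\le32\,\Phi^2 .\tag{1.2}$$

## 2. Error analysis

### 2.1. Multilevel refinement framework

We first solve a correction equation $Ay=r$. Write it as $F(q)=Bq-f=0$, where
$$B=\begin{pmatrix}0&A^T\\-A&0\end{pmatrix},\quad f=\begin{pmatrix}0\\-r\end{pmatrix}\quad(\gamma=1),\qquad\qquad B=A,\quad f=r\quad(\gamma=2).$$

Let $K=2^J$, and let $\eta_0,\dots,\eta_J>0$ be precisions. We write $fl_l(Bz)$ for a product with $B$ whose error is at most $\eta_l\|z\|$. It costs two products in precision $\eta_l$ if $\gamma=1$, and one if $\gamma=2$. Put $h=1/4$ and
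$$\nu_l=2^{\gamma l}\eta_l,\qquad \nu=\Big(\sum_{l=0}^J\nu_l^2\Big)^{1/2},\qquad \alpha_l=2^{-l}\,\frac{\nu_{l-1}^2}{\nu}\quad(1\le l\le J).$$
The $\alpha_l$ are the regularization parameters. They satisfy
$$\sum_{l=1}^J2^l\alpha_l\le\nu.\tag{2.1}$$

Each level $l=1,\dots,J+1$ stores a reference vector $\bar v_l$, a prediction $P_l(t)$ of the iterate at step $t$, and an approximation $G_l(t)$ of $F(P_l(t))$. Both $P_l$ and $G_l$ are affine in $t$.

**Algorithm 2.1 (multilevel correction).** Start with $w_0=v_0=q_0=0$, and with $\bar v_l=0$, $P_l\equiv0$, $G_l\equiv-f$ for all $l$. For $k=0,\dots,K-1$:

- *Step 1.* Put $a_l(k)=v_k-\bar v_l$ for $1\le l\le J+1$. For $l=0,1,\dots$ compute
$$g_l=G_{l+1}(k)+fl_l\big(B(q_k-P_{l+1}(k))\big).$$
After computing $g_l$, stop if $l=J$. Otherwise toss a fair coin and stop on tails. Let $L=L_k$ be the last level reached.
- *Step 2.* Compute
$$\hat g_k=g_0+\sum_{l=1}^{L}2^l(g_l-g_{l-1}),\qquad \Delta_k=-h\hat g_k-\sum_{l=1}^J\alpha_la_l(k).$$
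- *Step 3.* Put $w_{k+1}=w_k+\Delta_k$. If $\gamma=1$, put $v_{k+1}=q_{k+1}=w_{k+1}+\Delta_k$. If $\gamma=2$, put $v_{k+1}=w_{k+1}$ and $q_{k+1}=q_k+h(w_{k+1}+\Delta_k)$.
- *Step 4.* For $1\le l\le L$ put $\bar v_l=v_k$ and
$$\begin{aligned}P_l(t)&=q_k+(\gamma-1)(t-k)hv_k,\\ G_l(t)&=g_L+G_{L+1}(t)-G_{L+1}(k)+(\gamma-1)(t-k)h\,fl_L\big(Ba_{L+1}(k)\big).\end{aligned}$$
The last product is computed once, and only when $\gamma=2$ and $L\ge1$.

Form $\bar q=K^{-1}\sum_{k<K}q_k$. Return as $\hat y$ its first block if $\gamma=1$, and $\bar q$ itself if $\gamma=2$.

A step reaches level $l$ with probability $2^{-l}$, and then makes at most two products in precision $\eta_l$. Level $J+1$ is never refreshed.

The rest of this section proves Theorem 1.1(a). Section 3 proves part (b), section 4 gives applications, and section 5 concludes.

### 2.2. Residual analysis

By conditioning on any randomness in the errors, we may regard them as functions of the history. Let $\mathbb E_k$ denote expectation given the history before step $k$. For $m\le K$ and a random sequence $X$, write
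$$[X]_m^2=\mathbb E\sum_{k<m}\|X(k)\|^2.$$

**Lemma 2.1.** *The error $e(k)=\hat g_k-F(q_k)$ satisfies*
$$\|\mathbb E_k\,e(k)\|\le\eta_J\|q_k\|,\qquad [e]_m^2\le3600\sum_{i=0}^J2^{-i}\nu_i^2\,[a_{i+1}]_m^2 .$$

*Proof.* Each coin is tossed after the preceding product has been returned. Thus the history determines the values $g_0,\dots,g_J$ that Step 1 would produce if it ran to the end, and $L_k$ is independent of them. It follows that $\mathbb E_k\hat g_k=g_J=fl_J(Bq_k)-f$. This proves the first bound.

Put $d_i(k)=\|q_k-P_{i+1}(k)\|$. For $1\le i\le J$, let $s<k$ be the last step with $L_s\ge i$. If this step exists and $L_s=i$, put
$$z_i(k)=\eta_i\big(d_i(s)+(\gamma-1)(k-s)h\|a_{i+1}(s)\|\big).$$
Otherwise, and for $i=0$, put $z_i(k)=0$.

A refresh with $L_s=i$ gives each of the levels $1,\dots,i$ the error of level $i+1$, plus a new error bounded by $z_i$. By induction,
$$\|G_l(k)-F(P_l(k))\|\le\sum_{i\ge l}z_i(k).$$
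Hence $\|g_l-F(q_k)\|\le\sum_{i\ge l}b_i(k)$, where $b_i=\eta_id_i+z_i$ is determined before step $k$.

We have $\hat g_k=2^Lg_L-\sum_{l<L}2^lg_l$, and these coefficients sum to one. Therefore
$$\|e(k)\|\le2\sum_i2^{\min(i,L)}b_i(k).$$
Now use $\mathbb P(L=l)\le2^{-l}$, Young's convolution inequality, and $\sum_{j\in\mathbb Z}2^{-|j|/2}<6$:
$$\mathbb E_k\|e(k)\|^2\le4\sum_l\Big(\sum_i2^{-|i-l|/2}\,2^{i/2}b_i(k)\Big)^2\le144\sum_i2^ib_i(k)^2.\tag{2.2}$$

Next we show that
$$[d_i]_m\le2\cdot2^{(\gamma-1)i}[a_{i+1}]_m.\tag{2.3}$$
For $\gamma=1$ this holds because $d_i=\|a_{i+1}\|$. For $\gamma=2$, let $s$ be the last refresh of level $i+1$ before step $k$, or $s=0$ if there was none. Step 3 gives
$$q_k-P_{i+1}(k)=h\,a_{i+1}(k)+h\sum_{s<t\le k}a_{i+1}(t).$$
Consequently
$$d_i(k)\le\frac12\sum_{j=0}^k\|a_{i+1}(k-j)\|\;\mathbf 1\{L_{k-j},\dots,L_{k-1}\le i\}.$$
The indicator is independent of $a_{i+1}(k-j)$. For $i<J$ its mean is $(1-2^{-i-1})^j$, so Minkowski's inequality gives the factor
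$$\frac12\sum_{j\ge0}(1-2^{-i-1})^{j/2}\le2^{i+1}.$$
For $i=J$ the factor is at most $K/2$. This proves (2.3).

A given step $s$ defines $z_i(s+j)$ with conditional probability at most $2^{-i}(1-2^{-i})^{j-1}$. Over $j\ge1$, these numbers sum to one and have second moment at most $2\cdot4^i$. Thus
$$[z_i]_m^2\le\eta_i^2\big(2[d_i]_m^2+4(\gamma-1)h^24^i[a_{i+1}]_m^2\big)\le9\,\eta_i^24^{(\gamma-1)i}[a_{i+1}]_m^2.$$
So $[b_i]_m\le5\,\eta_i2^{(\gamma-1)i}[a_{i+1}]_m$. Substitution in (2.2) completes the proof. ∎

### 2.3. Forward analysis

Let $E_0=\|y\|_*^2$. Put $w_*=(y,0)$ if $\gamma=1$, and $w_*=0$ if $\gamma=2$. In both cases $\|w_*\|^2\le E_0$. Write
$$\Delta_k=-hF(q_k)+\delta_k,\qquad \delta_k=-h\,e(k)-\sum_{l=1}^J\alpha_la_l(k).$$

**Lemma 2.2.** *For $0\le m\le K$,*
$$\tfrac15\max\{\|w_m-w_*\|^2,\|v_m-w_*\|^2\}\le2E_0+2\sum_{k<m}\langle v_k-w_*,\delta_k\rangle+16\sum_{k<m}\|\delta_k\|^2 .$$

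*Proof.* Let $X$ and $Y$ denote the two sums on the right. The case $m=0$ is clear.

Let $\gamma=2$. Put $p_k=q_k-hv_k-y$ and $\varphi_k=-hA(q_k-y)$. Then $p_{k+1}=q_k-y+h\Delta_k$, so
$$\|p_{k+1}\|_*^2-\|p_k\|_*^2\le-2\langle\varphi_k,\Delta_k+v_k\rangle+h^2\|\Delta_k\|^2 .$$
Add $\|v_{k+1}\|^2-\|v_k\|^2=2\langle v_k,\Delta_k\rangle+\|\Delta_k\|^2$ and use $\Delta_k=\varphi_k+\delta_k$. The quantity $\|p_k\|_*^2+\|v_k\|^2$ increases in one step by at most
$$2\langle v_k,\delta_k\rangle+\|\delta_k\|^2-\|\varphi_k\|^2+h^2\|\varphi_k+\delta_k\|^2\le2\langle v_k,\delta_k\rangle+2\|\delta_k\|^2 .$$
Its initial value is $E_0$, and the claim follows.

Let $\gamma=1$. Put $\Delta_{-1}=0$ and $s_k=\|\Delta_k-\Delta_{k-1}\|^2$. Let $S=\sum_{k<m}s_k$ and $T=\sum_{k<m}\|\Delta_{k-1}\|^2$. Since $B$ is skew-symmetric, $\langle q_k-w_*,F(q_k)\rangle=0$. Expanding the squares with $w_k=q_k-\Delta_{k-1}$ gives
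$$\|w_m-w_*\|^2=E_0+2X+S-T.$$
For $k\ge1$ we have $q_k-q_{k-1}=\Delta_{k-1}+(\Delta_{k-1}-\Delta_{k-2})$. Hence
$$s_k\le\tfrac14\|\Delta_{k-1}\|^2+\tfrac14s_{k-1}+4\|\delta_k\|^2+4\|\delta_{k-1}\|^2 .$$
Also $s_0\le E_0/8+2\|\delta_0\|^2$. Summing yields $3S-T\le E_0/2+32Y$. Since $\|\Delta_{m-1}\|^2\le2(S+T)$, we obtain
$$\|w_m-w_*\|^2+\tfrac14\|\Delta_{m-1}\|^2\le\tfrac54E_0+2X+16Y.$$
By the Cauchy–Schwarz inequality, the left side is at least $\frac15\|v_m-w_*\|^2$. ∎

**Theorem 2.3.** *There are absolute constants $\nu_*>0$ and $C_0\ge1$ such that, if $\nu\le\nu_*$, Algorithm 2.1 satisfies*
$$\big(\mathbb E\|\hat y-y\|_*^2\big)^{1/2}\le C_0\,\frac{\kappa^{1/\gamma}}K\,\|y\|_* .$$

*Proof.* Assume $\nu\le1$, and put
$$V=\max_{m\le K}\mathbb E\|v_m-w_*\|^2,\qquad D_m=\sum_{l=1}^J\alpha_l[a_l]_m^2 .$$
Both are finite. Write $\bar v_l(k)$ for the reference vector at the start of step $k$. For $l\le J$,
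$$\mathbb E_k\|\bar v_l(k+1)-w_*\|^2=(1-2^{-l})\|\bar v_l(k)-w_*\|^2+2^{-l}\|v_k-w_*\|^2.\tag{2.4}$$
In particular $\mathbb E\|\bar v_l(k)-w_*\|^2\le V$. We also have
$$-2\langle v_k-w_*,a_l(k)\rangle=\|\bar v_l(k)-w_*\|^2-\|v_k-w_*\|^2-\|a_l(k)\|^2 .$$
By (2.4), the first two terms on the right telescope in expectation. With (2.1), this gives
$$-2\,\mathbb E\sum_{k<m}\sum_l\alpha_l\langle v_k-w_*,a_l(k)\rangle\le\nu E_0-D_m.\tag{2.5}$$
The term $-D_m$ will absorb the product errors.

Lemma 2.1, the definition of $\alpha_l$, and $[a_{J+1}]_m^2\le4KV$ give
$$[e]_m^2\le7200\,\nu D_m+14400\,\nu^2V.\tag{2.6}$$
For $\gamma=1$ we have $q_k=v_k-v_0$. For $\gamma=2$ we have $q_k=hv_k+h\sum_{1\le t\le k}v_t$. Thus $\mathbb E\|q_k\|^2\le4K^{2\gamma-2}V$ for $k<K$, and Lemma 2.1 yields
$$\big(\mathbb E\|\mathbb E_ke(k)\|^2\big)^{1/2}\le2\nu\sqrt V/K.\tag{2.7}$$
Finally, $\|\sum_l\alpha_la_l\|^2\le\nu\sum_l\alpha_l\|a_l\|^2$ by (2.1).

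Take expectations in Lemma 2.2 and insert these estimates:
$$\tfrac15\,\mathbb E\max\{\|w_m-w_*\|^2,\|v_m-w_*\|^2\}+D_m\le3E_0+C\nu(V+D_m).$$
Choose $\nu_*$ so that $C\nu_*\le1/10$. Maximizing over $m$ gives $V\le30E_0$. It then follows that $D_K\le7E_0$ and $\mathbb E\|w_K-w_*\|^2\le30E_0$.

We now turn to the average $\bar q$. Since $F$ is affine,
$$hK\,F(\bar q)=-w_K-h\sum_{k<K}e(k)-\sum_l\alpha_l\sum_{k<K}a_l(k).\tag{2.8}$$
The first term has root mean square $O(\sqrt{E_0})$. So does the second: its martingale part is bounded by (2.6), and the remainder by (2.7). For the third, note that
$$2^{-l}\sum_{k<K}a_l(k)=\bar v_l(K)-\bar v_l(0)-\sum_{k<K}\big(\mathbf 1\{L_k\ge l\}-2^{-l}\big)a_l(k).$$
The last sum is a martingale with mean square at most $2^{-l}[a_l]_K^2$. Multiply by $2^l\alpha_l$ and sum over $l$. By (2.1) and the Cauchy–Schwarz inequality, the third term of (2.8) has root mean square at most $2\nu\sqrt V+\sqrt{\nu D_K}$.

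Hence $\mathbb E\|F(\bar q)\|^2\le CE_0/K^2$. In both classes $\|\hat y-y\|_*\le\kappa^{1/\gamma}\|F(\bar q)\|$, which proves the theorem. ∎

### 2.4. Parameter selection

*Proof of Theorem 1.1(a).* Let $K=2^J$ be the least power of two with $K\ge4C_0\kappa^{1/\gamma}$. For a power of two $M\ge1$, assign the precisions
$$\eta_{J-i}=u_{\lfloor2^i/M\rfloor},\qquad0\le i\le J.$$
By (1.2),
$$\nu^2\le K^{2\gamma}\big(2u_0^2+32M^{-2\gamma}\Phi^2\big).$$
We have $K^\gamma\le C\kappa$ and $\kappa u_0\le c$. So, for small $c$, we can ensure $\nu\le\nu_*$ with $M\le C(1+\kappa\Phi)^{1/\gamma}$. We also take $c\le1/16$.

Starting from $x_0=0$, perform $T=\lceil\log_2(8/\varepsilon)\rceil$ refinement steps. Each computes $r=b-Ax_t-\xi$ in precision $u_0$, applies Algorithm 2.1, and sets $x_{t+1}=x_t+\hat y$. In both classes $\|A^{-1}\xi\|_*\le\kappa u_0\|x_t\|_*$. By Theorem 2.3, the root mean square relative error $\rho_t$ satisfies
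$$\rho_{t+1}\le\tfrac14\rho_t+\tfrac54\kappa u_0(1+\rho_t)\le\tfrac12\rho_t+\tfrac5{64}\varepsilon .$$
Thus $\rho_T\le\varepsilon/3$, and the relative error exceeds $\varepsilon$ with probability at most $1/9$.

The number of visits to level $J-i$ is binomial with mean $T2^i$. Abort if it is about to exceed $5T2^i$ for some $i$. By Chebyshev's inequality, this happens with probability at most $\sum_i(16T2^i)^{-1}\le1/8$. The total failure probability is therefore below $1/3$.

No product is finer than $u_0$. For $k\ge1$, a product finer than $u_k$ is either an outer residual or belongs to a level $J-i$ with $2^i<Mk$. There are at most $T+20TMk$ such products. Hence the algorithm uses at most $21TM$ rounds. It makes at most $21TK$ products in all, and those in precision $u_\infty$ can be formed with $\tilde A$. ∎

## 3. Lower bound

We now prove Theorem 1.1(b). Restrict attention to matrices $A=u_\infty A'$ with $\|A'\|\le1$, and take $\tilde A=0$. Passing to $A'$ replaces $\kappa$ by $\kappa u_\infty$ and $u_k$ by $u_k/u_\infty$, and leaves $\kappa\Phi$ unchanged. We may therefore assume that $u_\infty=1$ and $\kappa\ge2$.

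The hard system describes diffusion along a line that branches at many scales. Entering a branch requires a product fine enough to see a weak coupling. A typical route enters few branches of any one scale, but the waits at the different scales add up.

### 3.1. Choice of scales

Suppose that an algorithm uses at most $R$ rounds, where $1\le R<c(\kappa\Phi)^{1/\gamma}\Lambda$. Round $R$ up to a power of two. Let $\ell$ be the largest number of the form $2^i$, $i\in\mathbb Z$, with
$$\ell\le\kappa^{1/\gamma}\Lambda/192.\tag{3.1}$$
If $c$ is small enough, then $(128R/\ell)^\gamma\le\Phi/16<1$. Thus $\ell=2^{J+7}R$ for an integer $J\ge1$, and $2^{-\gamma J}\le\Phi/16$. The notation of section 2 is no longer in force.

Put $\zeta_0=u_1$ and $\zeta_j=u_{2^j}-u_{2^{j-1}}$ for $j\ge1$. Let $\Psi^2=\sum_{j\ge0}4^{-\gamma j}\zeta_j^2$. Since $u_{2^j}=\sum_{i\le j}\zeta_i$, Young's inequality and (1.2) give $\Phi\le8\Psi$. In particular $2^{-\gamma J}\le\Psi/2$.

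The terms with $j>J$ contribute at most $4^{-\gamma(J+1)}\le\Psi^2/16$ to $\Psi^2$. So the truncated sum $\Psi_J^2=\sum_{j\le J}4^{-\gamma j}\zeta_j^2$ satisfies $\Psi_J\ge\Psi/2\ge2^{-\gamma J}$. For $0\le j\le J$ define
$$\ell_j=2^{J-j},\qquad\beta_j=\frac{2^{-\gamma j}\zeta_j}{\Psi_J},\qquad p_j=\frac{\beta_j^2}{1+\beta_j^2}.$$
Then
$$\sum_j\beta_j^2=1,\qquad\frac12\le\sum_jp_j\le1,\qquad\frac{\beta_j}{\ell_j^\gamma}\le\zeta_j.\tag{3.2}$$

A *window of type $j$* is an integer interval $(i\ell_j,(i+1)\ell_j]$ with $i\ge0$. We flag each window of type $j$ independently with probability $p_j$.

A product in precision $u$ *sees* type $j$ if $u<u_{2^j}$. At most $2^jR$ products see type $j$. A product that sees type $j$ also sees type $j+1$.

A sequence of products *serves* a set $\sigma$ of windows if the windows can be assigned to products so that:

- each window is assigned to a product that sees its type;
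- a window lying entirely to the left of another is assigned to a strictly earlier product.

Every subset of a served set is served.

### 3.2. Accumulation of delays

**Lemma 3.1.** *Any fixed sequence of products that uses at most $R$ rounds serves the flagged windows in $(0,\ell]$ with probability at most $1/2$.*

*Proof.* Let $I$ be a run of consecutive products and $x\ge0$ an integer. Let $Z_j(I,x)$ be the least $d$ such that $I$ does not serve the flagged windows of types at least $j$ contained in $(x,x+d]$. Put
$$z_j(I)=\sup_x\mathbb E\,Z_j(I,x).$$
Infinite values are allowed, and $z_{J+1}=\infty$.

If $I$ consists of $I_1$, a single product, and $I_2$, in that order, then
$$z_j(I)\le z_j(I_1)+z_j(I_2).\tag{3.3}$$
To see this, let $y=x+Z_j(I_1,x)$ and $y'=y+Z_j(I_2,y)$. Suppose that $I$ served the relevant windows in $(x,y']$. Some window in $(x,y]$ would be assigned to a product after $I_1$. All windows in $(y,y']$ lie to its right, so they would be assigned to $I_2$. This contradicts the choice of $y'$, so $x+Z_j(I,x)\le y'$.

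The event that $y$ takes a given value depends only on windows in $(x,y]$, while $Z_j(I_2,y)$ depends only on windows in $(y,\infty)$. Taking expectations proves (3.3).

Now delete the products that see type $j$. This leaves at most $m_j=2^{j+1}R$ possibly empty runs, which we call $j$-blocks. Let $B_j$ be the sum of $z_j$ over the $j$-blocks, and put $B_{J+1}=\infty$. Note that $m_j\ell_j=\ell/64$.

A $j$-block cannot serve any window of type $j$. The distance from $x$ to the end of the first flagged window of type $j$ in $(x,\infty)$ is stochastically at most
$$W_j=2\ell_j+\ell_j\mathcal E/p_j,$$
where $\mathcal E$ is a standard exponential variable. We take $W_j=\infty$ if $p_j=0$. This distance is independent of the windows of other types.

The function $\phi_j(s)=\mathbb E\min(s,W_j)$ is nondecreasing and concave, with $\phi_j(0)=0$ and $\phi_j(s)\le s$. Jensen's inequality gives $z_j(I)\le\phi_j(z_{j+1}(I))$ for each $j$-block $I$. By (3.3), the values $z_{j+1}(I)$ sum to at most $B_{j+1}$. A second use of concavity yields
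$$B_j\le m_j\,\phi_j(B_{j+1}/m_j)\le B_{j+1}.\tag{3.4}$$

We claim that
$$\frac1{\phi_j(s)}\ge\frac1s+\frac{p_j}{16\ell_j}\qquad(s\ge4\ell_j).\tag{3.5}$$
Put $a=p_j/(2\ell_j)$ and $t=s-2\ell_j\ge s/2$. The inequality $1-e^{-z}\le z/(1+z/2)$ for $z\ge0$ gives
$$\phi_j(s)\le2\ell_j+\frac t{1+at}=\frac{s+p_jt}{1+at}.$$
Since $p_jt\le ast/2$ and $s+p_jt\le3t$, we have $(s+p_jt)(1+as/8)\le s(1+at)$. This is (3.5). The case $s=\infty$ follows by taking a limit.

Suppose that $B_0>\ell/2$. Then $B_{j+1}/m_j\ge4\ell_j$ for every $j$. By (3.4) and (3.5),
$$\frac1{B_j}\ge\frac1{B_{j+1}}+\frac{4p_j}{\ell}.$$
Summing over $j$ and using (3.2) gives $1/B_0\ge2/\ell$, a contradiction.

Hence $B_0\le\ell/2$. By (3.3), the whole sequence $I$ satisfies $\mathbb E\,Z_0(I,0)\le\ell/2$. Markov's inequality completes the proof. ∎

### 3.3. The hard system

From now on we omit the types with $p_j=0$. We build a finite connected graph.

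Its vertices are the pairs $(t,\sigma)$, where $0\le t\le2\ell$ and $\sigma$ is a set of windows whose first points are at most $t$. The *mass* $\pi(t,\sigma)$ is the probability that, among the windows with first point at most $t$, exactly those in $\sigma$ are flagged. For each $t$ the masses sum to one. The root is $o=(0,\emptyset)$.

There are two kinds of edges, each directed from a tail to a head.

- A *horizontal edge* goes from $(t,\sigma)$ to $(t+1,\sigma)$. Its conductance is $c_e=\pi(t+1,\sigma)$.
- A *rung of type $j$* goes from $(t,\sigma)$ to $(t,\sigma\cup\{\omega\})$, where $\omega\notin\sigma$ is the window of type $j$ containing $t$. Its conductance is $c_e=\pi(t,\sigma\cup\{\omega\})/\ell_j^2$.

Define the edge-by-vertex matrix $D$ by
$$(Dz)_e=\frac{\sqrt{c_e}}4\Big(\frac{z_{\rm head}}{\sqrt{\pi_{\rm head}}}-\frac{z_{\rm tail}}{\sqrt{\pi_{\rm tail}}}\Big).$$
A horizontal row of $4D$ has two entries of modulus at most one, and the horizontal edges form disjoint paths. A rung of type $j$ has entry $1/\ell_j$ at its head and $-\beta_j/\ell_j$ at its tail, and the rungs of one type form a matching. Hence
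$$\|4D\|^2\le4+\sum_j2\ell_j^{-2}\le7 .$$

Let $\mu=1/\kappa\le1/2$. The model matrix is
$$\mathcal A=\begin{pmatrix}\mu I&-D^T\\D&\mu I\end{pmatrix}\quad(\gamma=1),\qquad\qquad\mathcal A=\mu I+D^TD\quad(\gamma=2).$$
It satisfies $\|\mathcal A\|\le1$, $\|\mathcal A-\mu I\|\le1$ and $\|\mathcal A^{-1}\|\le\kappa$. The right-hand side is the coordinate vector $e_o$.

Give the vertex $(t,\sigma)$ the *label* $\sigma$, and give each edge the label of its head. Only rungs produce entries of $\mathcal A$ that join different labels. Let $E_j$ consist of these entries for the rungs of type $j$. It has at most one nonzero entry in each row and column, so (3.2) gives
$$\|E_j\|\le\frac{\beta_j}{4\ell_j^\gamma}\le\frac{\zeta_j}4.$$
Let $\mathcal A_u$ be $\mathcal A$ with $E_j$ removed for every type that precision $u$ does not see. The $\zeta_j$ telescope, and therefore
$$\|\mathcal A_u-\mathcal A\|\le u/4.\tag{3.6}$$

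For a sequence of products, let $S_i$ be the set of coordinates whose labels are served by the first $i$ products. Note that $o\in S_0$.

**Lemma 3.2.** *If product $i$ has precision $u$, then $\mathcal A_u$ and $\mathcal A_u^T$ map vectors supported in $S_{i-1}$ to vectors supported in $S_i$.*

*Proof.* A nonzero entry preserves a label, removes a window from it, or adds a window to it. In the first two cases the label remains served.

In the third case, $\sigma$ becomes $\sigma\cup\{\omega\}$ at a vertex $(t,\sigma)$ with $t\in\omega$, and product $i$ sees the type of $\omega$. Every window of $\sigma$ starts at or before $t$, so $\omega$ is not entirely to the left of any of them. We may therefore assign $\omega$ to product $i$. ∎

### 3.4. The unreached part of the solution

Put $\lambda=\kappa^{-2/\gamma}$ and $\psi=(\lambda I+D^TD)^{-1}e_o$. The solution of the model system is $x=(\mu\psi,-D\psi)$ if $\gamma=1$, and $x=\psi$ if $\gamma=2$. In both cases $\|x\|_*^2=\psi_o$.

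**Lemma 3.3.** *Fix a sequence of products that uses at most $R$ rounds, and let $U$ be the set of vertices whose labels it does not serve. Then*
$$\lambda\sum_{v\in U}\psi_v^2\ge\frac{\varepsilon}{144}\,\psi_o .$$

*Proof.* The function $f_v=\psi_v/\sqrt{\pi_v}$ satisfies
$$\lambda\pi_vf_v+\frac1{16}\sum_{e=\{v,v'\}}c_e(f_v-f_{v'})=\mathbf 1\{v=o\}.\tag{3.7}$$
By the maximum principle, $0<f_v\le f_o=\psi_o$. Summing (3.7) over $v$ gives $\lambda\sum_v\pi_vf_v=1$. Since the total mass is $2\ell+1$, it follows that $\lambda f_o\ge1/(3\ell)$.

Next divide (3.7) by $f_v$ and sum over $v$. With $(\ln a-\ln b)^2\le(a-b)^2/(ab)$, this gives
$$\sum_{e=\{v,v'\}}c_e(\ln f_v-\ln f_{v'})^2\le16\lambda(2\ell+1)\le48\lambda\ell.\tag{3.8}$$

We apply (3.8) along a random path from the root. Draw the flags, and choose an independent uniform point in each flagged window. The path moves horizontally from $t=0$ to $t=2\ell$. On arriving at position $t$, it crosses, in order of type, the rungs of the flagged windows whose chosen point is $t$. Let $\theta_e$ be the probability that the path uses the edge $e$.

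At each stage of its visit to position $t$, the windows belong to its label independently. A window that ended before $t$ does so with probability $p_j$. The window of type $j$ containing $t$ does so with some probability $p'_j\in[0,p_j]$. The law $\pi'$ of the current label therefore satisfies
$$\sum_\sigma\frac{\pi'(\sigma)^2}{\pi(t,\sigma)}=\prod_j\Big(1+\frac{(p_j-p_j')^2}{p_j(1-p_j)}\Big)\le\prod_j(1+\beta_j^2)\le3.\tag{3.9}$$

Thus the horizontal edges entering position $t$ contribute at most $3$ to $\sum_e\theta_e^2/c_e$. For the rungs of type $j$ at position $t$, the factor of type $j$ in (3.9) is replaced by
$$\frac{(p_j/\ell_j)^2}{p_j/\ell_j^2}=p_j.$$
They therefore contribute at most $3p_j$. Altogether, $\sum_e\theta_e^2/c_e\le12\ell$.

By the Cauchy–Schwarz inequality, (3.8) and (3.1), the expected total variation of $\ln f$ along the path is at most
$$\sqrt{12\ell\cdot48\lambda\ell}=24\ell\sqrt\lambda\le\Lambda/8 .$$
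Hence, with probability at least $3/4$, we have $f\ge\sqrt\varepsilon\,f_o$ along the whole path.

Fix $t$ with $\ell<t\le2\ell$. The label of the last path vertex at position $t$ contains all flagged windows in $(0,\ell]$. By Lemma 3.1, that vertex lies in $U$ with probability at least $1/2$. So, with probability at least $1/4$, it lies in
$$U_t=\{v\in U\text{ at position }t:\ f_v\ge\sqrt\varepsilon\,f_o\}.$$
By (3.9) and the Cauchy–Schwarz inequality, $\pi(U_t)\ge1/48$. Summing over the $\ell$ values of $t$,
$$\lambda\sum_{v\in U}\pi_vf_v^2\ge\frac{\lambda\ell\,\varepsilon f_o^2}{48}\ge\frac{\varepsilon f_o}{144}.\qquad∎$$

### 3.5. Arbitrary randomized algorithms

*Proof of Theorem 1.1(b).* Let $d$ be the order of $\mathcal A$. Let $Q\in\mathbb R^{n\times d}$ be uniformly distributed among the matrices with orthonormal columns, and put
$$A=\mu I+Q(\mathcal A-\mu I)Q^T,\qquad b=Qe_o .$$
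This matrix belongs to the required class, and the solution is $Qx$.

Fix $\vartheta>0$ so small that
$$\vartheta\sqrt d\le u_0/2,\qquad2\kappa\vartheta\sqrt d<\sqrt\varepsilon/12-\varepsilon .$$
This is possible because $\varepsilon\le1/200$.

Answer each product in precision $u\ge1$ by zero. These answers carry no information, so we disregard such products. The number of remaining products is at most some $N$ that does not depend on $n$.

For a query $v$ in precision $u<1$, let $\tau(v)$ be $Q^Tv$ with all entries of modulus at most $\vartheta\|v\|$ set to zero. Return
$$\mu v+Q(\mathcal A_u-\mu I)\tau(v),$$
with $\mathcal A_u^T$ for a transposed product. By (3.6), the error is at most $(u/4+\vartheta\sqrt d)\|v\|\le u\|v\|$. So these answers are admissible.

Compare this with an auxiliary run in which, at product $i$, the entries of $\tau(v)$ outside $S_{i-1}$ are also set to zero. Condition on the algorithm's coins. By Lemma 3.2, the first $i$ answers of the auxiliary run can be generated by revealing only the columns of $Q$ indexed by $S_i$. Each $S_i$ is determined before its new columns are revealed.

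Given the revealed columns, each remaining column $Q_a$ is uniform on the unit sphere of their orthogonal complement. For the next query, or for the output, $v$, we therefore have
$$\mathbb P\big(|Q_a^Tv|>\vartheta\|v\|\big)\le\frac1{\vartheta^2(n-d)}.$$
There are at most $(N+1)d$ such events. For large $n$, none of them occurs with probability at least $9/10$. In that case the two runs coincide, and the output satisfies $|Q_a^T\hat x|\le\vartheta\|\hat x\|$ for every $a\in U$. Here $U$ is the set of Lemma 3.3 for the sequence of precisions actually used.

Suppose that such an output were accurate. We have $\|x\|\le\kappa$ and $1\le\|x\|_*\le\kappa^{1/\gamma}$, so $\|\hat x\|\le2\kappa$. Consider only the components of the error along the columns $Q_a$ with $a\in U$. Using $\|z\|_*\ge\sqrt\mu\,\|z\|$ when $\gamma=2$, we obtain from Lemma 3.3
$$\frac{\|\hat x-Qx\|_*}{\|Qx\|_*}\ge\Big(\frac\lambda{\psi_o}\sum_{v\in U}\psi_v^2\Big)^{1/2}-2\kappa\vartheta\sqrt d\ge\frac{\sqrt\varepsilon}{12}-2\kappa\vartheta\sqrt d>\varepsilon .$$
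This is a contradiction. The success probability, averaged over $Q$, is therefore at most $1/10$, and the same holds for some fixed $Q$. ∎

**Remark 3.4.** For $\gamma=1$ the hard matrix is a positive multiple of the identity plus a skew-symmetric matrix. It therefore lies in the class for which GADI with the Hermitian/skew-Hermitian splitting converges in exact arithmetic. In both classes, appending a decoupled diagonal entry $1$ to $A$ and $\tilde A$ makes $\|A\|=1$ and the condition number exactly $\kappa$.

## 4. Applications

Throughout this section, $0<\varepsilon\le1/200$.

### 4.1. Two and three precisions

Consider first a method that has a stored matrix in precision $u_r$ and computes residuals in a precision $u_f\le c\,\varepsilon/\kappa$. Then $u_k=u_r$ for all $k\ge1$, and $\Phi\asymp u_r$. If $\kappa u_r\ge2$, Theorem 1.1 shows that the optimal number of accurate products is
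$$\Theta(\kappa u_r\,\Lambda)\quad\text{for general matrices},\qquad\Theta(\sqrt{\kappa u_r}\,\Lambda)\quad\text{for SPD matrices}.$$
The lower bound covers every refinement method whose inner solves use only the stored matrix. In the worst case, no choice of splitting, shifts or parameter prediction improves on it.

Now take three precisions $u_f\le u\le u_r$, with the same assumptions on $u_f$ and $u_r$. Suppose that a round contains $n_f\ge1$ products in precision $u_f$, and $n_u\ge n_f$ products in precision $u$ or finer. Then
$$\Phi\asymp u_f+u\,n_f^{-\gamma}+u_r\,n_u^{-\gamma}.$$
Thus $O(\Lambda)$ rounds suffice exactly when $n_f=\Omega((\kappa u)^{1/\gamma})$ and $n_u=\Omega((\kappa u_r)^{1/\gamma})$. With three formats, the separate conditions of section 1.2 are sufficient.

### 4.2. All precisions at once

Here no copy of $A$ is given. The algorithm may choose its finest precision $u_0>0$, independently of $n$, $A$ and $b$.

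**Corollary 4.1.** *Let $\kappa\ge2$, let $N_0\ge\dots\ge N_m\ge1$ be integers, and put*
$$H=\sum_{j=0}^m\big(\kappa2^{-j}N_j^{-\gamma}\big)^2.$$
*Consider algorithms that solve the problem with at most $RN_j$ products finer than $2^{-j}$, for each $j\le m$. The infimum of the possible $R\ge1$ lies between $cH^{1/(2\gamma)}\Lambda$ and $C(1+H)^{1/(2\gamma)}\Lambda$.*

*Proof.* Put $u_k=\max\{2^{-j}:N_j\le k\}$ for $k\ge N_m$. For $k<N_m$ put $u_k=u_0$, where $u_0$ is sufficiently small. The stated restrictions are then equivalent to using at most $R$ rounds.

For $k\ge N_m$ we have $u_k^2\asymp\sum_{j:N_j\le k}4^{-j}$. Exchanging the order of summation gives $\kappa^2\Phi^2\asymp H$ for small $u_0$. Theorem 1.1 now applies. ∎

This is criterion (1.1).

**Corollary 4.2.** *Let $\kappa\ge2$, $m=\lfloor\log_2\kappa\rfloor$ and $N_j^*=\lceil(\kappa2^{-j})^{1/\gamma}\rceil$.*

*(a) For each single $j\le m$, the best positive integer bound on the number of products finer than $2^{-j}$ is $\Theta(N_j^*\Lambda)$.*

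*(b) The best factor $a\ge1$ for which one algorithm uses at most $aN_j^*\Lambda$ such products, for all $j\le m$ simultaneously, is*
$$a=\Theta\big((\ln\kappa)^{1/(2\gamma)}\big).$$

*(c) Let $1\ge\varphi_0\ge\varphi_1\ge\cdots>0$ be fixed. The bounds $O(\lceil\varphi_j\kappa^{1/\gamma}\rceil\Lambda)$ can be met for all $j\le m$, with a constant independent of $\kappa$ and $j$, if and only if*
$$\sum_{j\ge0}4^{-j}\varphi_j^{-2\gamma}<\infty .$$

*Proof.* For (a), apply Corollary 4.1 with last index $j$, with $N_j=1$, and with $N_0,\dots,N_{j-1}$ very large. Then $H\asymp(\kappa2^{-j})^2\ge1$.

For (b), take $N_j=N_j^*$. Every term of $H$ lies in $[1/16,1]$, so $H\asymp\ln\kappa$.

For (c), take $N_j=\lceil\varphi_j\kappa^{1/\gamma}\rceil$. The $j$th term of $H$ is at most $4^{-j}\varphi_j^{-2\gamma}$ and tends to this value as $\kappa\to\infty$. So $H$ is bounded exactly when the series converges. ∎

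## 5. Conclusion and future work

For randomized algorithms with normwise product errors, the single number $\Phi$ measures the value of a precision list. It combines the classical restriction on $\kappa u$ with the Krylov iteration counts $\kappa$ and $\sqrt\kappa$. It also shows that the demands of different precisions add in squares. Regularizing each level towards its own reference vector attains the resulting bound.

The constants have not been optimized, and we make no claim about practical running times. The lower bound uses very large matrices and adversarial errors, so it does not describe round-to-nearest arithmetic on a particular sparse matrix. The upper bound uses randomization and exact vector operations.

Two questions remain open. The first is whether a deterministic algorithm can attain criterion (1.1). The second is whether the vector operations can be held to the same precision budget as the products.
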